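\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{\mathsf{Ent}}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
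\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Transition paths with uncertain rates]{Sharp lower bounds for sampling transition paths of Markov jump processes with uncertain rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given the exact committor, the optimally controlled Markov jump process of Gao, Liu and Tse produces transition paths with the correct law and never falls back into the reactant set. We determine how much of this survives when the jump rates, and with them the committor, are uncertain. The state space is finite. A sampler may restart and control the process at will, but it learns the rates only by observing the process.

Suppose that the sampler must return $K$ independent transition paths, with a total variation error that vanishes as $K\to\infty$, uniformly near the true rates. For any nonnegative prices on the jumps, we prove that the least asymptotic cost per path is the value of an explicit semidefinite program, however small the uncertainty. For transitions of probability $h\le e^{-2}$, the resulting number of failed runs per path has worst-case value exactly $\log^2(1/h)$. Allowing no error at all can be exponentially more expensive. If the rates into the reactant set may lie below their nominal values by a fixed fraction $\eta\in(0,1)$, the worst-case number of failed runs per path, at the nominal rates, is $h^{-\eta+o(1)}$ as $h\to0$.
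\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Chemical reactions, conformational changes and nucleation are often modeled by Markov jump processes that linger near a reactant set $A$ and only occasionally reach a product set $B$. The trajectories that make the crossing, the \emph{transition paths}, describe the mechanism of the event \cite{EV,MSV}. Direct simulation is a wasteful way of obtaining them. If a run reaches $B$ before $A$ with probability $h$, then about $1/h$ runs fail for each one that succeeds.

Gao, Liu and Tse \cite{GLT} remove this waste by optimal control, with an entropic running cost and an infinite penalty on $A$. By \cite[Theorem~1.2]{GLT}, the optimal control multiplies the rate from $y$ to $z$ by $h(z)/h(y)$, where $h$ is the committor function. The controlled process has two properties: \emph{no run fails}, and \emph{every run has the law of a transition path}. Both rely on the exact committor. The authors point out that an approximate committor should still be useful, and in \cite[Section~5]{GLT} they ask for a scheme that starts from an inaccurate committor and updates it while sampling.

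We determine what such a scheme can achieve when the rates are accessible only through simulation or experiment. Under any uncertainty about the rates into $A$, the two properties become incompatible, and we compute the price of keeping the second.

\subsubsection*{From the optimal control to the main results}

Let $\varGamma$ be a finite set, let $A,B\subset\varGamma$ be disjoint, and fix a starting point $x\in D\coloneqq(A\cup B)^c$. The possible jumps form a directed graph $E\subset D\times\varGamma$ without loops. Throughout, we assume that
\begin{equation}\label{A}
\text{every $y\in D$ lies on a directed path from $x$ to $B$.}\tag{{\sf A}}
\end{equation}
Together with rates $L\in(0,\infty)^E$, these data are called a \emph{chain}. We write $h_L$ for the committor and $\sfP_L$ for the law of the transition path from $x$. The \emph{value} of the chain is $\gamma\coloneqq-\log h_L(x)$, which is the optimal cost in \cite{GLT}.

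A \emph{sampler} $\sS_K$ may start the process anywhere, multiply its rates by any bounded control, observe the jumps, and perform arbitrary computations. It eventually returns $K$ paths (cf.\ Definition~\ref{def:sampler}). It is \emph{exact} on a set $\sU$ of rates if its output has law $\sfP_L^{\otimes K}$ whenever the true rates $L$ lie in $\sU$. A sequence $(\sS_K)_{K\ge1}$ is \emph{consistent} on $\sU$ if the total variation distance from the output law to $\sfP_L^{\otimes K}$ tends to zero, uniformly in $L\in\sU$. Given prices $c\in[0,\infty)^E$, we set
\[
\Cost_c(\sS_K,L)\coloneqq\sum_{e\in E}c_e\,\bE_L[N_e],
\]
where $N_e$ is the number of jumps along $e$ that the sampler observes. Two choices are of particular interest. If $c$ is the indicator of the set $E_A$ of edges into $A$, the cost counts \emph{failures}. If $c=\one$, it counts \emph{all simulated jumps}.

Three difficulties arise in determining the least possible cost.
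\begin{enumerate}[(i)]
\item A lower bound has to cover samplers that discard, splice or synthesize paths, so it cannot rest on the entropic cost of a control.
\item Rates estimated from $O(K)$ jumps have errors of order $K^{-1/2}$, which is just the size that $K$ paths can detect. A matching upper bound therefore needs more than the Doob transform of an estimate.
\item An exact sampler must be correct even under rates that its observations have almost ruled out. This turns out to change the answer.
\end{enumerate}

For a path and an edge $e$, let $J_e$ be the number of jumps along $e$, and let $\theta_e$ be the time spent at the state from which $e$ leaves. Put $S_e=S_e^L\coloneqq J_e-L_e\theta_e$, let $\Sigma(L)$ be the covariance matrix of $(S_e)_{e\in E}$ under $\sfP_L$, and define
\begin{equation}\label{eq:sdp}
\fC_c(L)\coloneqq\inf\bigl\{c\cdot\nu\;:\;\nu\in\bR^E,\ \diag\nu\succeq\Sigma(L)\bigr\}.\tag{{\sf SDP}}
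\end{equation}
Our first main result identifies this number as the optimal cost per path.

\begin{theorem}\label{main:sdp}
Let $\varGamma$ be finite, let \eqref{A} hold, and let $c\in[0,\infty)^E$.
\begin{enumerate}[(i)]
\item If $(\sS_K)_{K\ge1}$ is consistent on some neighborhood of $L$, then
\[
\liminf_{K\to\infty}K^{-1}\Cost_c(\sS_K,L)\ge\fC_c(L).
\]
For each $K\ge1$, a sampler that is exact on some neighborhood of $L$ has cost at least $K\fC_c(L)$.
\item There is a sequence of samplers, built without any knowledge of the rates, that is consistent on every compact subset of $(0,\infty)^E$ and satisfies
\[
\lim_{K\to\infty}K^{-1}\Cost_c(\sS_K,L)=\fC_c(L)\qquad\text{for every $L$.}
\]
\end{enumerate}
\end{theorem}

The function $h_L$ approximates the committors of all nearby rates with arbitrarily small relative error. Part (i) thus applies to any sampler that is required to work whenever it is handed a committor of some fixed positive accuracy. It applies even when that committor happens to be exact. Comparing with (ii), such a committor saves nothing to leading order in $K$.

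We next bound the optimal cost by the value of the control problem. We write $\fC_{\rm fail}$ and $\fC_{\rm all}$ for $\fC_c(L)$ with the two prices above. Let $\ell(y)$ be the mean number of jumps of a transition path from $y$, and set $\ell^*\coloneqq\max_{y\in D}\ell(y)$. With the exact committor, the two costs per path are $0$ and $\ell(x)$.

\begin{theorem}\label{main:size}
For finite chains satisfying \eqref{A}, the following hold.
\begin{enumerate}[(i)]
\item If $\gamma>0$, then $\fC_{\rm fail}>0$. For every $\gamma\ge2$,
\[
\sup\bigl\{\fC_{\rm fail}\;:\;\text{chains of value $\gamma$}\bigr\}=\gamma^2.
\]
\item We have $\ell(x)\le\fC_{\rm all}\le(8\gamma+6)\,\ell^*$. For every $b\in(0,1]$ and every integer $r\ge1/b$, there is a chain with $2br\le\gamma\le3br$, $r/(10b)\le\ell^*\le4r/b$ and $\fC_{\rm all}\ge\gamma\ell^*/4$.
\end{enumerate}
\end{theorem}

Finally, we ask for the law of the transition paths, and hence the bridges, to be preserved without any error. Let $\sU_\eta(L)$ be the set of rates $L'$ that agree with $L$ outside $E_A$ and satisfy $(1-\eta)L_e\le L'_e\le L_e$ on $E_A$.

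\begin{theorem}\label{main:exact}
Let $\eta\in(0,1)$, $e^{\eta\gamma}\ge12$ and $K\ge1$, and count expected failures under the rates $L$.
\begin{enumerate}[(i)]
\item There is a finite chain of value $\gamma$, independent of $K$, on which every sampler that is exact on $\sU_\eta(L)$ has at least $\frac{1-\eta}{2\eta^2}\,e^{\eta\gamma}K$ failures.
\item On every finite chain of value $\gamma$ satisfying \eqref{A}, some sampler that is exact on $\sU_\eta(L)$ has at most $\frac{220\gamma}{\eta}\,e^{\eta\gamma}K$ failures.
\end{enumerate}
\end{theorem}

For $\gamma\ge4$, take $\eta=1-1/\gamma$ in (i). A sampler that is exact for all rates can then be forced to have $e^{\gamma-1}/(2\gamma)$ failures per path, which is within a factor $2e\gamma$ of direct simulation. On the same chain, a consistent sequence needs at most $\gamma^2$ failures per path as $K\to\infty$.

\subsubsection*{Comparison to other work}

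For diffusions, controls built from approximate committors are studied in \cite{YSBC}, and \cite{EVK} gives a change of measure formula for the resulting error. Schemes that update the committor while sampling are developed in \cite{HJSSW,DHZVD}. These works analyze particular methods for a known generator. On a finite horizon, \cite{Rohatgi,Golowich} construct samplers from an approximate value function, and \cite{Golowich} proves a lower bound on the number of particles in myopic particle filters. The quantity $\log^2(1/h)$ is familiar as the work-normalized variance of idealized multilevel splitting \cite{GHM}, and sensitivities are used in \cite{SP} to distribute simulations among the states of a Markov model. Both concern the estimation of a number. To our knowledge, the optimal cost over all samplers of the transition path law has not been determined before.

Exact sampling from an unknown chain that can only be observed is classical for the stationary law \cite{AGT,PW}. It is closely related to Bernoulli factories \cite{KO,Huber}, for which Mendo \cite{Mendo} proved a lower bound by Fisher information. The bound for exact samplers in Theorem~\ref{main:sdp}(i) is a multiparameter analogue of that one. Our information inequality is the change of measure argument of sequential analysis, in the form of \cite[Lemma~1]{KCG}. The sampler in Theorem~\ref{main:sdp}(ii) follows Le Cam's comparison of experiments \cite{LeCam} and the ordering of Gaussian experiments by their information matrices \cite{HT}; see \cite{AGHSV} for the related problem of sample amplification. These tools are not new. Our contribution is their application to transition paths, the sharp bounds in terms of $\gamma$, and the exponential gap between exact and consistent sampling.

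\subsubsection*{Outline}
Section~\ref{sec:prelim} describes the law of the transition paths and defines samplers. Section~\ref{sec:cost} proves Theorem~\ref{main:sdp}. Section~\ref{sec:rare} proves Theorems~\ref{main:size} and~\ref{main:exact}, and Section~\ref{sec:conclusion} lists some remaining questions. A likelihood expansion is proved in Appendix~\ref{app:lan}.

\section{Preliminaries}\label{sec:prelim}

This section records how the transition path law depends on the rates, and how a sampler may interact with the process. We write $\Ent$ for relative entropy and $\psi(t)\coloneqq e^t-1-t$. Products and functions of vectors in $\bR^E$, such as $Le^t$ and $\psi(t)$, are taken coordinatewise.

\subsection{The committor and the law of transition paths}

Let $\sfR_L$ be the law of the process $X$ with rates $L$, started at $x$ and stopped at the hitting time $\tau$ of $A\cup B$. By \eqref{A}, $\tau$ is almost surely finite and $h_L>0$ on $D$. The committor equals $0$ on $A$ and $1$ on $B$, and it is harmonic on $D$. The measure $\sfP_L=\sfR_L(\,\cdot\mid X_\tau\in B)$ is the law of the jump process with rates $v^*_eL_e$, where
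\begin{equation}\label{eq:doob}
v^*_e\coloneqq h_L(z)/h_L(y),\qquad e=(y,z).
\end{equation}
We denote its expectation by $\sfE_L$. Let $E_y$ be the set of edges leaving $y$. Since $h_L$ is harmonic, the control \eqref{eq:doob} preserves the total jump rate:
\begin{equation}\label{eq:total}
\sum_{e\in E_y}v_e^*L_e=\sum_{e\in E_y}L_e\eqqcolon q(y).
\end{equation}
Every chain fits the hypotheses of \cite[Theorem~1.2]{GLT} after we add jumps from $A\cup B$ to $x$ and speed up time, neither of which changes $\gamma$, $\ell$ or $\Sigma$.

The likelihood of a stopped path is $\prod_eL_e^{J_e}e^{-L_e\theta_e}$. Hence, for $t\in\bR^E$,
\begin{equation}\label{eq:lr}
\log\frac{\ud\sfP_{Le^t}}{\ud\sfP_L}=t\cdot S^L-\psi(t)\cdot(L\theta)-\log\frac{h_{Le^t}(x)}{h_L(x)}.
\end{equation}
Set $\bar S(L)\coloneqq\sfE_L[S^L]$. For a batch $\omega=(\omega_1,\dots,\omega_K)$ of paths, define
\[
Z_K^L(\omega)\coloneqq K^{-1/2}\sum_{i=1}^K\bigl(S^L(\omega_i)-\bar S(L)\bigr).
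\]
The next lemma is the usual local asymptotic normality, in the form that we need.

\begin{lemma}\label{lem:lan}
\begin{enumerate}[(i)]
\item The map $L\mapsto\Sigma(L)$ is continuous, and $\bar S(L)$ is the gradient of $t\mapsto\log h_{Le^t}(x)$ at $t=0$. Moreover,
\[
\Ent(\sfP_L\,|\,\sfP_{Le^t})=\tfrac12\,t\cdot\Sigma(L)t+o(|t|^2)\qquad\text{as $t\to0$.}
\]
\item Let $L_K\to L$ in $(0,\infty)^E$ and $t_K\to t$ in $\bR^E$. Put $L_K'\coloneqq L_Ke^{t_K/\sqrt K}$ and $\Sigma\coloneqq\Sigma(L)$. Under $\sfP_{L_K}^{\otimes K}$, the vector $Z_K^{L_K}$ converges in law to $\sN(0,\Sigma)$, and
\[
Z_K^{L_K'}=Z_K^{L_K}-\Sigma t+o_P(1),\qquad
\log\frac{\ud\sfP_{L_K'}^{\otimes K}}{\ud\sfP_{L_K}^{\otimes K}}=t\cdot Z_K^{L_K}-\tfrac12\,t\cdot\Sigma t+o_P(1).
\]
\end{enumerate}
\end{lemma}

We also need the dual of \eqref{eq:sdp}. A strictly feasible semidefinite program has no duality gap \cite[Theorem~3.1]{VB}, and large multiples of $\one$ are strictly feasible here. Therefore,
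\begin{equation}\label{eq:dual}
\begin{aligned}
\fC_c(L)&=\max\bigl\{\operatorname{tr}(\Sigma(L)Y)\;:\;Y\succeq0,\ Y_{ee}\le c_e\bigr\}\\
&=\max\Bigl\{\sfE_L\Bigl|\sum_eu_e(S_e-\bar S_e)\Bigr|^2\;:\;u_e\in\bR^E,\ |u_e|^2\le c_e\Bigr\}.
\end{aligned}
\end{equation}
Duality gives the constraint $Y_{ee}=c_e$, which can be relaxed because $\Sigma_{ee}\ge0$. The second line follows by writing $Y$ as a Gram matrix.

\subsection{Samplers}

\begin{definition}[Sampler]\label{def:sampler}
A \emph{query} consists of a state $y\in D$, a finite duration $T$, and a bounded measurable control $v:[0,T]\times E_y\to[0,\infty)$. To answer it, the process with rates $v_s(e)L_e$ is run from $y$, with fresh randomness, until its first jump or until time $T$. The answer is the elapsed time, together with the edge used if there was a jump.

A \emph{sampler} $\sS_K$ is a measurable rule that, given an independent random seed and the previous answers, either chooses the next query or stops and returns $K$ paths from $x$ to $B$. It must stop almost surely for all rates under consideration. We write $\bE_L$ for expectation, and $\mu_L$ for the law of the output, when the true rates are $L$.
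\end{definition}

The rule may depend on the graph, on $x$, and on the set $\sU$ on which it has to be correct. Its own computations are free. Taking $v\equiv1$ covers methods that only restart the process, such as splitting. General $v$ covers importance sampling, with or without adaptation.

\section{The optimal cost per path}\label{sec:cost}

We first compare the information that a sampler collects with the information in its output, which gives the lower bound. We then construct a sampler that wastes none of it.

\subsection{The lower bound}

\begin{lemma}\label{lem:info}
For every sampler and every $t\in\bR^E$, with the convention $0\cdot\infty=0$,
\begin{equation}\label{eq:info}
\Ent(\mu_L\,|\,\mu_{Le^t})\le\sum_{e\in E}\psi(t_e)\,\bE_L[N_e].
\end{equation}
\end{lemma}

\begin{proof}
Consider one query. Let $n_e\in\{0,1\}$ indicate a jump along $e$, and let $V_e$ be the integral of $v_s(e)$ over the elapsed time. The log-likelihood ratio of the answer, for $L$ against $Le^t$, is
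\[
\sum_{e\in E_y}\bigl(-t_en_e+(e^{t_e}-1)L_eV_e\bigr).
\]
Since $\bE_L[n_e]=\bE_L[L_eV_e]$, its mean is $\sum_e\psi(t_e)\bE_L[n_e]$.

After the sampler has stopped, pad its transcript with empty answers. By the chain rule, the relative entropy of the seed and the first $k$ answers is at most the right-hand side of \eqref{eq:info}. Relative entropy is continuous along increasing $\sigma$-algebras, so the same bound holds for the seed and the whole transcript. The output is a function of these, and the data processing inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:sdp}(i)]
Write $\Sigma=\Sigma(L)$, and fix $t\in\bR^E$.

\smallskip\noindent\emph{Step 1.} Suppose that $(\sS_K)$ is consistent near $L$, and put $L_K'=Le^{t/\sqrt K}$ and $\sigma^2=t\cdot\Sigma t$. Under $\sfP_L^{\otimes K}$, the statistic $t\cdot Z_K^L$ converges in law to $\sN(0,\sigma^2)$. Applying Lemma~\ref{lem:lan}(ii) with base point $L_K'$ and direction $-t$ shows that under $\sfP_{L'_K}^{\otimes K}$ it converges to $\sN(\sigma^2,\sigma^2)$. By consistency, the same limits hold under $\mu_L$ and $\mu_{L_K'}$.

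The two Gaussian laws have relative entropy $\sigma^2/2$. Data processing and the lower semicontinuity of relative entropy under weak convergence give
\[
\liminf_{K\to\infty}\Ent(\mu_L\,|\,\mu_{L_K'})\ge\sigma^2/2.
\]
Since $\psi(t_e/\sqrt K)=(1+o(1))\,t_e^2/(2K)$, Lemma~\ref{lem:info} yields
\begin{equation}\label{eq:direction}
\liminf_{K\to\infty}\frac1K\sum_et_e^2\,\bE_L[N_e]\ge t\cdot\Sigma t.
\end{equation}

\smallskip\noindent\emph{Step 2.} Write a maximizer in \eqref{eq:dual} as a finite sum $Y=\sum_it^i(t^i)^\top$. Then $\sum_i(t_e^i)^2\le c_e$ and $\sum_it^i\cdot\Sigma t^i=\fC_c(L)$. Summing \eqref{eq:direction} over the directions $t^i$ proves the first claim.

\smallskip\noindent\emph{Step 3.} If $\sS_K$ is exact near $L$, then Lemma~\ref{lem:info} gives, for small $s$,
\[
K\Ent(\sfP_L\,|\,\sfP_{Le^{st}})\le\sum_e\psi(st_e)\,\bE_L[N_e].
\]
Divide by $s^2/2$ and let $s\to0$. By Lemma~\ref{lem:lan}(i), we obtain $\sum_et_e^2\,\bE_L[N_e]\ge K\,t\cdot\Sigma t$. Step~2 then proves the second claim.
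\end{proof}

\begin{remark}
The directions $t^i$ vanish on edges with $c_e=0$. The lower bound on failures therefore holds even if all rates outside $E_A$ are known exactly. The obstruction is the singular control itself. It switches off the jumps into $A$, and so it reveals nothing about their rates, although these rates affect the transition paths.
\end{remark}

\subsection{A sampler that attains the bound}

The idea is to let the statistical error of the measurements supply the fluctuation of $Z_K$ that a genuine sample must have. The constraint in \eqref{eq:sdp} says that this error is small enough.

To \emph{measure} an edge $e$ a total of $n$ times, we query its initial state with $v=\one_{\{e\}}$ until $n$ jumps have occurred. This costs $nc_e$, and the total waiting time multiplied by $L_e$ has law $\mathrm{Gamma}(n,1)$. For $\eps\in(0,1)$, the sampler $\sS_K^\eps$ works in four stages.

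\begin{enumerate}
\item \emph{Pilot.} Measure each edge $\lceil\eps K\rceil$ times. Let $\hat L_e$ be $\lceil\eps K\rceil$ divided by the total waiting time.
\item \emph{Design.} Choose $\nu\in\{\eps,2\eps,\dots\}^E$ to minimize $(c+\eps\one)\cdot\nu$ subject to $\diag\nu\succeq\Sigma(\hat L)+\eps I$, breaking ties lexicographically. If $\one\cdot\nu>\sqrt K$, return arbitrary paths. Otherwise, set $\sfD\coloneqq\diag\nu$ and $\hat C\coloneqq\sfD-\Sigma(\hat L)\succeq\eps I$.
\item \emph{Measurement.} Measure each edge $e$ a further $n_e\coloneqq\lceil K\nu_e\rceil$ times, with total waiting time $H_e$. Set $w_e\coloneqq K^{-1/2}(n_e-\hat L_eH_e)$.
\item \emph{Selection.} Using only the seed, draw a batch $\omega\sim\sfP_{\hat L}^{\otimes K}$ by means of \eqref{eq:doob}. Accept it with probability
\[
\exp\Bigl(-\tfrac12\bigl(w-Z_K^{\hat L}(\omega)\bigr)\cdot\hat C^{-1}\bigl(w-Z_K^{\hat L}(\omega)\bigr)\Bigr).
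\]
Repeat, with the same $w$, until a batch is accepted, and return that batch.
\end{enumerate}

\begin{proposition}\label{prop:upper}
Fix $\eps\in(0,1)$ and a compact set $\sK\subset(0,\infty)^E$. Then $(\sS_K^\eps)_{K\ge1}$ is consistent on $\sK$. Moreover, uniformly over $L\in\sK$ and over $\nu^*$ with $\diag\nu^*\succeq\Sigma(L)$,
\begin{equation}\label{eq:costbound}
K^{-1}\Cost_c(\sS_K^\eps,L)\le\eps\,c\cdot\one+(c+\eps\one)\cdot(\nu^*+3\eps\one)+o(1)\qquad\text{as $K\to\infty$.}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} The law of $\sqrt K\log(\hat L/L)$ does not depend on $L$, and it is tight as $K\to\infty$. It therefore suffices to show that the error conditional on the pilot tends to zero, uniformly when $L\in\sK$ and this vector is bounded. By compactness, we may consider deterministic sequences of true and estimated rates
\[
L_K\to L,\qquad\hat L_K=L_Ke^{t_K/\sqrt K},\qquad t_K\to t,
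\]
where $K$ runs through a subsequence.

The matrices $\Sigma(\hat L_K)$ are bounded, so the designs $\nu$ take finitely many values. Passing to a further subsequence, we may assume that $\nu$ is constant and that the sampler does not stop in stage (2). With $\Sigma=\Sigma(L)$, we then have $\hat C\to C\coloneqq\sfD-\Sigma\succeq\eps I$. By the central limit theorem for Gamma variables, the law $\pi_K$ of $w$ converges weakly to $\sN(-\sfD t,\sfD)$.

\smallskip\noindent\emph{Step 2.} Let $g_M$ denote the density of $\sN(0,M)$, and abbreviate $\hat Z=Z_K^{\hat L_K}$. The density of the output with respect to $\sfP_{\hat L_K}^{\otimes K}$ is $f_K(\hat Z)$, where
\[
f_K(z)\coloneqq\int\frac{g_{\hat C}(w-z)}{b_K(w)}\,\pi_K(\ud w),\qquad b_K(w)\coloneqq\int g_{\hat C}(w-\hat Z)\,\ud\sfP_{\hat L_K}^{\otimes K}.
\]
Under $\sfP_{\hat L_K}^{\otimes K}$, the vector $\hat Z$ converges in law to $\sN(0,\Sigma)$. The functions $g_{\hat C}$ converge uniformly to the bounded Lipschitz function $g_C$. Hence $b_K\to g_{C+\Sigma}=g_{\sfD}$ locally uniformly.

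Let $z_K\to z$. The integrands in $f_K(z_K)$ are nonnegative and converge locally uniformly. Inserting a compactly supported cut-off, passing to the limit, and removing the cut-off gives
\begin{align*}
\liminf_{K\to\infty}f_K(z_K)&\ge\int\frac{g_C(w-z)}{g_\sfD(w)}\,g_\sfD(w+\sfD t)\,\ud w\\
&=\int g_C(w-z)\,e^{-t\cdot w-\frac12t\cdot\sfD t}\,\ud w=e^{-t\cdot z-\frac12t\cdot\Sigma t}\eqqcolon f(z).
\end{align*}
Since $f$ is continuous, $(f-f_K)^+\to0$ locally uniformly.

\smallskip\noindent\emph{Step 3.} We now work under the target law $\sfP_{L_K}^{\otimes K}$, and put $Z=Z_K^{L_K}$. By Lemma~\ref{lem:lan}(ii), $Z$ is tight, $\hat Z=Z-\Sigma t+o_P(1)$, and the density of the output with respect to the target law satisfies
\[
\rho_K=f_K(\hat Z)\,e^{t\cdot Z-\frac12t\cdot\Sigma t+o_P(1)}\ge f(Z-\Sigma t)\,e^{t\cdot Z-\frac12t\cdot\Sigma t}-o_P(1)=1-o_P(1).
\]
The total variation error is the mean of $(1-\rho_K)^+$, which tends to zero by bounded convergence. This proves consistency.

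\smallskip\noindent\emph{Step 4.} By Chebyshev's inequality and the continuity of $\Sigma$, the event $\|\Sigma(\hat L)-\Sigma(L)\|\le\eps$ has probability $1-O(1/K)$, uniformly in $L\in\sK$. On this event, rounding $\nu^*+2\eps\one$ up to multiples of $\eps$ gives an admissible design. Hence $c\cdot\nu\le(c+\eps\one)\cdot(\nu^*+3\eps\one)$. On the complementary event, stage (3) costs $O(K^{3/2})$ because of the stopping rule in stage (2). The pilot costs $\lceil\eps K\rceil\,c\cdot\one$, and stage (4) makes no queries. Adding these contributions gives \eqref{eq:costbound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:sdp}(ii)]
For $j\ge2$, apply Proposition~\ref{prop:upper} with $\eps=1/j$ and $\sK=[1/j,j]^E$. Choose strictly increasing $K_j$ such that both the total variation error and the term $o(1)$ in \eqref{eq:costbound} are at most $1/j$ for $K\ge K_j$. Use $\sS_K^{1/j}$ for $K_j\le K<K_{j+1}$, and any sampler for $K<K_2$.

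The resulting sequence is consistent on every compact set. For each $L$ and each $\nu^*$ admissible in \eqref{eq:sdp}, the upper limit of its cost per path is at most $c\cdot\nu^*$. Taking the infimum over $\nu^*$ and using part (i) concludes the proof.
\end{proof}

\section{Application to rare transitions: Sharp bounds}\label{sec:rare}

We now relate the optimal cost to $\gamma$. We write $h=h_L$ and use the random variable
\[
W\coloneqq\sum_{e\in E_A}L_e\theta_e,
\]
the total exposure of a path to failure. Let $\sfR^0$ be the law of the process with the edges $E_A$ removed, which reaches $B$ almost surely by \eqref{A}. Comparing likelihoods gives
\begin{equation}\label{eq:kill}
\sfP_L=e^{\gamma-W}\,\sfR^0,\qquad\text{and hence}\qquad\sfE_{\sfR^0}[e^{-W}]=e^{-\gamma},\quad\sfE_L[e^W]=e^\gamma.
\end{equation}

One family of examples serves for both consistent and exact samplers.

\begin{definition}[Parallel channels]\label{def:channels}
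Fix $\gamma>0$ and integers $m,r\ge1$, and define $\lambda>0$ by $\lambda/(1+\lambda)=e^{-\gamma/r}$. The sets $A$ and $B$ are single points, and $D$ consists of $x$ and the states $(i,j)$ with $1\le i\le m$ and $1\le j\le r$. From $x$, the process jumps to each $(i,1)$ at rate $1$. From $(i,j)$, it jumps to $A$ at rate $1$ and to $(i,j+1)$ at rate $\lambda$, where $(i,r+1)$ stands for $B$.
\end{definition}

This chain has value $\gamma$. A transition path chooses its channel $i$ uniformly. Independently of this choice, $W$ is a sum of $r$ exponential variables of rate $1+\lambda$.

\subsection{Failures and simulated jumps}

\begin{proof}[Proof of Theorem~\ref{main:size}(i)]
For $e\in E_A$, we have $J_e=0$ under $\sfP_L$, so that $S_e=-L_e\theta_e$. If $\gamma>0$, such an edge exists. By \eqref{A}, a transition path visits its initial state with positive probability. Thus $\theta_e$ is not almost surely constant, and $\fC_{\rm fail}\ge\Sigma_{ee}>0$.

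Now let $\gamma\ge2$. Bounding the variance in \eqref{eq:dual} by the second moment gives $\fC_{\rm fail}\le\sfE_L[W^2]$. We claim that
\[
s^2\le2\gamma\,\psi(s)\qquad\text{for all $s\ge-\gamma$.}
\]
For $s\ge0$, this follows from $\psi(s)\ge s^2/2$. For $s=-a\in[-\gamma,0]$, the inequality $e^{-a}\ge(2-a)/(2+a)$ gives $\psi(-a)\ge a^2/(2+a)\ge a^2/(2\gamma)$. Taking $s=W-\gamma$, we obtain
\[
W^2=\gamma^2+2\gamma s+s^2\le\gamma^2+2\gamma\bigl(e^{W-\gamma}-1\bigr).
\]
By \eqref{eq:kill}, the last term has mean zero. Hence $\fC_{\rm fail}\le\gamma^2$.

For the converse, take two parallel channels. Let $t_e=1$ on the edges from the first channel into $A$, let $t_e=-1$ on those from the second, and let $t_e=0$ elsewhere. Then $t\cdot S$ is $W$ multiplied by an independent symmetric sign. Choosing $Y=tt^\top$ in \eqref{eq:dual} yields
\[
\fC_{\rm fail}\ge\sfE_L[W^2]\ge\sfE_L[W]^2=r^2\bigl(1-e^{-\gamma/r}\bigr)^2,
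\]
which tends to $\gamma^2$ as $r\to\infty$.
\end{proof}

\begin{remark}
Suppose that $A$ can be entered only from $x$, as for a birth--death process started next to $A$. Then $W$ is exponentially distributed under $\sfP_L$, and \eqref{eq:kill} shows that its mean is $1-h(x)$. All $S_e$ with $e\in E_A$ are negative multiples of $W$, so $\fC_{\rm fail}=\Var W=(1-h(x))^2$. In this case, a rare transition costs about one failure per path.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main:size}(ii)]
\emph{Step 1.} Under $\sfP_L$, the variables $M_e\coloneqq J_e-v_e^*L_e\theta_e$ are the terminal values of orthogonal martingales, with $\sfE_L[M_e^2]=\sfE_L[J_e]$. By \eqref{eq:total}, $\sum_eS_e=\sum_eM_e$, and this sum has variance $\ell(x)$. Therefore $\fC_{\rm all}\ge\ell(x)$.

\smallskip\noindent\emph{Step 2.} Since $S_e=M_e+(v_e^*-1)L_e\theta_e$, formula \eqref{eq:dual} gives
\begin{equation}\label{eq:xi}
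\fC_{\rm all}\le2\ell(x)+2\,\sfE_L[\Xi^2],\qquad\Xi\coloneqq\sum_e|v_e^*-1|\,L_e\theta_e.
\end{equation}
Let $\kappa(y)\coloneqq\sum_{e\in E_y}L_ev_e^*\log v_e^*$, which is the running cost of the optimal control at $y$. By \eqref{eq:total} and Pinsker's inequality, $\sum_{e\in E_y}|v_e^*-1|L_e\le\sqrt{2q(y)\kappa(y)}$. The Cauchy--Schwarz inequality then yields
\[
\Xi^2\le2\int_0^\tau q(X_s)\,\ud s\int_0^\tau\kappa(X_s)\,\ud s.
\]
For the transition path started at $y$, the first integral has mean $\ell(y)$. The second has mean $-\log h(y)$ by Dynkin's formula, since $\kappa$ is the controlled generator applied to $\log h$. We split the product according to the order of the two times and use the Markov property to get
\[
\tfrac12\,\sfE_L[\Xi^2]\le\sfE_L\int_0^\tau\bigl(\kappa\,\ell-q\log h\bigr)(X_s)\,\ud s\le2\gamma\ell^*+\sfE_L\int_0^\tau q(X_s)\log^+\frac{h(x)}{h(X_s)}\,\ud s.
\]
For $a>0$, let $\sigma_a$ be the hitting time of $\{h\le e^{-a}h(x)\}$. Then
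\[
\sfP_L(\sigma_a<\tau)=\sfE_{\sfR_L}\bigl[h(X_{\sigma_a});\,\sigma_a<\tau\bigr]/h(x)\le e^{-a}.
\]
By the layer cake formula and the strong Markov property, the term containing $\log^+$ is at most $\int_0^\infty e^{-a}\ell^*\,\ud a=\ell^*$. Together with \eqref{eq:xi}, this gives $\fC_{\rm all}\le(8\gamma+6)\ell^*$.

\smallskip\noindent\emph{Step 3.} For the example, take two copies of $\{-r,\dots,r\}$, with $-r\in A$ and $r\in B$. In each copy, the process jumps up at rate $e^{-b}$ and down at rate $e^b$. From $x$, it jumps at rate $1$ to the midpoint of each copy. The committor at $j$ is $(e^{2b(j+r)}-1)/(e^{4br}-1)$. Hence $\gamma=\log(1+e^{2br})\in[2br,3br]$.

Since $h(j+1)\ge e^{2b}h(j)$, each step of a transition path within a copy has mean at least $\tanh b\ge3b/4$. It follows that $\ell^*\le1+8r/(3b)\le4r/b$.

Let $t_e=1$ on the upward edges and $t_e=-1$ on the downward edges of the first copy. Use the opposite signs in the second copy, and put $t_e=0$ on the edges leaving $x$. Replacing $L$ by $Le^{st}$ replaces $b$ by $b\mp s$ in the two copies. By Lemma~\ref{lem:lan}(i), applied to each copy, the conditional mean of $t\cdot S$ given the copy visited is $\pm2r(1-e^{-\gamma})$. The two copies are equally likely and $e^{-\gamma}\le1/(1+e^2)$, so
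\[
\fC_{\rm all}\ge\Var(t\cdot S)\ge4r^2(1-e^{-\gamma})^2\ge3r^2\ge\gamma\ell^*/4.
\]
Finally, Step~2 gives $3r^2\le(8\gamma+6)\ell^*\le30br\,\ell^*$, that is, $\ell^*\ge r/(10b)$.
\end{proof}

\subsection{Exact samplers}

The constant $\fC_c(L)$ reflects only infinitesimal changes of the rates. For an exact sampler, Lemma~\ref{lem:info} can also be applied to a finite change that makes one channel dominant. The sampler has to pay for excluding each such change, and it has to do so again for every path.

\begin{proof}[Proof of Theorem~\ref{main:exact}(i)]
Consider the parallel channels of Definition~\ref{def:channels}. Let $L^i\in\sU_\eta(L)$ be obtained by multiplying the rates from channel $i$ into $A$ by $1-\eta$. This multiplies the probability of passing through that channel by
\[
g\coloneqq\Bigl(\frac{1+\lambda}{1+\lambda-\eta}\Bigr)^r=\bigl(1-\eta(1-e^{-\gamma/r})\bigr)^{-r},
\]
which tends to $e^{\eta\gamma}$ as $r\to\infty$. Choose $r$ such that $g\ge e^{\eta\gamma}-1$, and then take $m=\lfloor g\rfloor$ channels. Since $e^{\eta\gamma}\ge12$, we have $m\ge e^{\eta\gamma}-2\ge\frac56e^{\eta\gamma}\ge10$.

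Under $\sfP_{L^i}$, channel $i$ has probability $g/(g+m-1)$, and every other channel has probability $1/(g+m-1)$. Under $\sfP_L$, the channel is uniform. By data processing,
\[
\Ent(\sfP_L\,|\,\sfP_{L^i})\ge\log\frac{g+m-1}m-\frac{\log g}m\ge\log\Bigl(2-\frac1m\Bigr)-\frac{\log(m+1)}m\ge\frac13.
\]
Let $F_i$ be the expected number of failures from channel $i$ under $L$. Lemma~\ref{lem:info} and exactness give
\[
\frac K3\le F_i\,\psi\bigl(\log(1-\eta)\bigr)=F_i\sum_{k\ge2}\frac{\eta^k}k\le\frac{\eta^2F_i}{2(1-\eta)}.
\]
Summing over the $m$ channels, we obtain $\sum_iF_i\ge\frac{5(1-\eta)}{9\eta^2}\,e^{\eta\gamma}K$, which implies the claim.
\end{proof}

\begin{remark}\label{rem:once}
Consider a sampler with total variation error at most $1/10$ on $\sU_\eta(L)$ in this example. Its first path uses channel $i$ with probability at most $1/5$ under $L$, and at least $2/5$ under $L^i$. Pinsker's inequality and Lemma~\ref{lem:info} then force at least $\frac{2(1-\eta)}{15\eta^2}e^{\eta\gamma}$ expected failures. A consistent sequence can thus avoid the exponential cost only per path, as $K\to\infty$. In particular, the convergence in Theorem~\ref{main:sdp}(ii) is not uniform over chains.
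\end{remark}

For the upper bound, we combine Poisson thinning with the linear Bernoulli factory of Huber \cite{Huber}. Given $C>1$ and $\delta\in(0,1)$, this algorithm uses independent flips of a coin with unknown bias $p$, subject to $Cp\le1-\delta$, and returns a flip of bias exactly $Cp$. Its expected number of flips is at most $9.5\,C/\delta$.

\begin{proof}[Proof of Theorem~\ref{main:exact}(ii)]
It suffices to treat $K=1$. Put $\eta'\coloneqq\eta+1/\gamma$. If $\eta'\ge1$, direct simulation is exact and has $e^\gamma-1\le e\cdot e^{\eta\gamma}$ expected failures. We therefore assume that $\eta'<1$. Let $L'\in\sU_\eta(L)$ be the true rates, and let $L^-$ be obtained from $L$ by multiplying the rates on $E_A$ by $1-\eta'$.

\smallskip\noindent\emph{Step 1.} Fix $e\in E_A$. A query with $v=\one_{\{e\}}$ and an exponential duration of rate $L_e$ ends without a jump with probability
\[
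p_e=\frac{L_e}{L_e+L_e'}\le\frac1{2-\eta}.
\]
This gives a coin that costs at most one failure per flip. With $C=2-\eta'$, we have $Cp_e\le1-1/(2\gamma)$. The factory thus produces a coin of bias $1-Cp_e$ with at most $38\gamma$ expected failures.

\smallskip\noindent\emph{Step 2.} Draw a proposal $\omega\sim\sfP_{L^-}$ from the seed. For each $e\in E_A$ in turn, run a Poisson clock of rate $L_e+L_e'$ for time $\theta_e(\omega)$. The clock is the superposition of a private clock of rate $L_e$ and the observed jumps along $e$. At each ring, flip the coin of bias $1-Cp_e$, using fresh queries, and reject $\omega$ at once if it shows heads. Accept $\omega$ if it is never rejected; otherwise, start again with a new proposal.

Rejections along $e$ occur at rate $(L_e+L_e')(1-Cp_e)=L_e'-L_e^-$. Hence $\omega$ is accepted with probability
\[
\exp\Bigl(-\sum_{e\in E_A}(L_e'-L_e^-)\,\theta_e(\omega)\Bigr).
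\]
By \eqref{eq:kill}, the accepted path has law $\sfP_{L'}$, and a proposal is accepted with probability $h_{L'}(x)/h_{L^-}(x)$. The sampler is therefore exact on $\sU_\eta(L)$.

\smallskip\noindent\emph{Step 3.} Now let $L'=L$. Each ring causes a rejection with probability $\eta'/2$. A proposal thus uses at most $2/\eta'$ rings, and at most $(2/\eta')(1+38\gamma)$ failures, in expectation. By \eqref{eq:kill} and Jensen's inequality,
\[
h_{L^-}(x)=\sfE_{\sfR^0}\bigl[e^{-(1-\eta')W}\bigr]\le e^{-(1-\eta')\gamma}.
\]
The expected number of proposals is consequently at most $e^{\eta'\gamma}=e\cdot e^{\eta\gamma}$. By Wald's identity, the expected number of failures is at most $78e\,(\gamma/\eta)\,e^{\eta\gamma}\le220\,(\gamma/\eta)\,e^{\eta\gamma}$.
\end{proof}

\section{Conclusion and Further Discussions}\label{sec:conclusion}

On a finite state space, and for samplers that learn the rates by observation, we have measured how far the guarantees of \cite{GLT} extend beyond an exact committor. For a transition of probability $h\le e^{-2}$, the worst-case number of failures per path is $0$ with the exact committor. It is $\log^2(1/h)$ for consistent sampling as $K\to\infty$, under any small uncertainty. It is $h^{-\eta+o(1)}$, as $h\to0$, for exact sampling on $\sU_\eta(L)$. Theorem~\ref{main:sdp} gives the optimal constant for consistent sampling on each individual chain.

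Our lower bounds do not apply to algorithms that can read the numerical values of the rates. The sampler of Section~\ref{sec:cost} solves the committor equation for the estimated rates, and we do not charge for that computation. It shows that the lower bound cannot be raised, and it is not intended as a method for very large state spaces.

For exact samplers, we have determined the worst-case exponent, but not the optimal cost on each chain. By Lemma~\ref{lem:info}, the cost per path of a sampler that is exact on $\sU$ is at least
\[
\inf\bigl\{c\cdot\nu\;:\;\nu\in[0,\infty]^E,\ \ \nu\cdot\psi(t)\ge\Ent(\sfP_L\,|\,\sfP_{Le^t})\ \text{ whenever $Le^t\in\sU$}\bigr\}.
\]
We do not know whether this bound is attained as $K\to\infty$. It would also be useful to know how large $K$ must be before the constant $\fC_c(L)$ governs the cost; by Remark~\ref{rem:once}, the threshold can be exponential in $\gamma$.

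\appendix

\section{Likelihood expansion: Proof of Lemma~\ref{lem:lan}}\label{app:lan}

Under $\sfP_L$, the path is a finite absorbing chain whose rates depend continuously on $L$. Hence $\tau+\sum_eJ_e$ has a finite exponential moment, locally uniformly in $L$. By Cramer's rule, $h_L(x)$ is a positive rational function of $L$. For the same reason, $\bar T(L)\coloneqq\sfE_L[L\theta]$ is continuous in $L$.

Integrating \eqref{eq:lr} gives
\[
\Phi_L(t)\coloneqq\log\frac{h_{Le^t}(x)}{h_L(x)}=\log\sfE_L\bigl[e^{t\cdot S^L-\psi(t)\cdot(L\theta)}\bigr].
\]
The exponential moment allows us to differentiate under the expectation at $t=0$, and we find
\begin{equation}\label{eq:hessian}
\nabla\Phi_L(0)=\bar S(L),\qquad\nabla^2\Phi_L(0)=\Sigma(L)-\diag\bar T(L).
\end{equation}
In particular, $\Sigma$ is continuous. By \eqref{eq:lr},
\[
\Ent(\sfP_L\,|\,\sfP_{Le^t})=-t\cdot\bar S(L)+\psi(t)\cdot\bar T(L)+\Phi_L(t),
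\]
and a Taylor expansion proves (i).

For (ii), the locally uniform moment bound and Lyapunov's central limit theorem give the convergence of $Z_K^{L_K}$. Chebyshev's inequality gives
\[
T_K\coloneqq\frac1K\sum_{i=1}^KL_K\theta(\omega_i)=\bar T(L)+o_P(1).
\]
Put $s_K=t_K/\sqrt K$. By \eqref{eq:lr} and \eqref{eq:hessian}, the log-likelihood ratio equals
\begin{align*}
&t_K\cdot Z_K^{L_K}-K\psi(s_K)\cdot T_K-K\bigl(\Phi_{L_K}(s_K)-s_K\cdot\bar S(L_K)\bigr)\\
&\qquad=t\cdot Z_K^{L_K}-\tfrac12\,t\cdot\bigl(\diag\bar T(L)\bigr)t-\tfrac12\,t\cdot\bigl(\Sigma-\diag\bar T(L)\bigr)t+o_P(1),
\end{align*}
which is the claimed expansion. Finally, $\bar S(L_K')=\nabla\Phi_{L_K}(s_K)$, so that
\begin{align*}
Z_K^{L_K'}-Z_K^{L_K}&=-\sqrt K\,(e^{s_K}-1)\,T_K-\sqrt K\bigl(\nabla\Phi_{L_K}(s_K)-\nabla\Phi_{L_K}(0)\bigr)\\
&=-\bigl(\diag\bar T(L)\bigr)t-\bigl(\Sigma-\diag\bar T(L)\bigr)t+o_P(1)=-\Sigma t+o_P(1).
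\end{align*}
This completes the proof. \qed

\end{document}
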